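\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{assm}{Assumption}[section]
\newtheorem{rmrk}{Remark}[section]

\newcommand{\rea}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\fR}{\mathfrak{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Globally Convergent Adaptive Speed Observer\\
with One Dynamic Gain for Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero and Ortega showed that a forward complete mechanical system with $n$
degrees of freedom and known linear friction admits a smooth, globally
convergent momenta observer, even under unknown constant disturbances. We give
a short, self--contained proof, with an explicit observer of dimension $2n+1$
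instead of $4n+1$. The inertia matrix is known, smooth and positive definite,
but neither it nor the motion has to be bounded. The same proof allows any of
the nonnegative friction coefficients to be unknown, at the cost of one state
each, with no condition on the Riemann symbols.
\end{abstract}

\section{Introduction}\label{sec1}

The obstacle to global speed observation in mechanical systems is the Coriolis
force, which is quadratic in the unmeasured velocity. Astolfi, Ortega and
Venkatraman \cite{AOV} overcame it with an observer of dimension $3n+1$, based
on Immersion and Invariance (I\&I) \cite{AKO} and dynamic scaling \cite{KSA};
see \cite{SAK,ROS} for later versions. Romero and Ortega \cite{RO} then gave
two adaptive designs. Their general result is that, when the friction is known,
a smooth observer of dimension $4n+1$ converges globally under unknown constant
disturbances. Their other observer also tolerates some unknown friction
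coefficients, provided the inertia matrix has zero Riemann symbols (ZRS). That
line was continued for particular classes of systems in \cite{RMM,ROFB}.

The proof of the general result in \cite{RO} factorizes the inverse inertia
matrix, changes coordinates, and approximates the solution of a partial
differential equation with two $n$--dimensional filters. The resulting
mismatch is dominated by a scaling factor and several state--dependent gains,
using a Lyapunov function with five terms. In this note all of this is replaced
by one scalar equation for the observer gain,
\[
\dot\lambda=\lambda^2(a-\lambda),
\]
where $a$ is the gain one would like to use. If the kinetic energy of the error
is weighted by $\exp(2/\lambda)$, then $\lambda$ is replaced exactly by $a$ in
the energy balance. Since $a$ is an arbitrary function of the position and the
estimated speed, it can be taken large enough to dominate every remaining
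term. Unknown friction needs no further argument, so we also obtain the
extension beyond ZRS systems that was left open in \cite[Section 7]{RO}.

Several ingredients are known. The closest observers we are aware of are those
of Ferguson \emph{et al.} \cite{FDM,FSF} and of Cristofaro and De Luca
\cite{CD}, the latter building on \cite{NT}. They also inject the position
through a scalar gain, and our energy computation for the error is the one in
\cite{CD}. Their gains are updated by jumps, so they do not yield the smooth
adaptive observer sought here. Gains generated by a Riccati--type equation go
back to Praly \cite{P}, and our weight is a form of dynamic scaling \cite{KSA}.
From \cite{RO} we take two ideas: the friction estimate is quadratic in the
estimated speed, and the adaptation gain depends on the scaling factor.
Differentiating the cube of the error to prove convergence is a device of Tao
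\cite{T}. Our contribution is the pairing of the gain law with its weight, and
the proof that results. No result of these papers is used in that proof.

Section \ref{sec2} states the problem and Section \ref{sec3} rewrites the
model. The main result and its complete proof are in Section \ref{sec4}.
Section \ref{sec5}, which is not needed for the main result, revisits the ZRS
observer of \cite{RO}. Sections \ref{sec6} and \ref{sec7} contain an example
and some open questions.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the
induced matrix norm, $\|x\|_M^2:=x^\top Mx$ and
$\partial_i:=\partial/\partial q_i$. The symbol $\nabla$ denotes the gradient
of a function or the Jacobian of a mapping. Estimation errors are
$\tilde x:=\hat x-x$. The letter $\alpha$ stands for positive constants that
may depend on the solution considered, but not on time.

\section{Formulation of the Adaptive Speed Observation Problem}\label{sec2}

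We study the model of \cite{RO}, namely
\begin{equation}\label{sys}
\begin{gathered}
\dot q=\nabla_{\bp}H,\qquad
\dot{\bp}=-\nabla_qH-\fR\nabla_{\bp}H+G(q)u+d,\\
H(q,\bp)=\tfrac12\bp^\top M^{-1}(q)\bp+V(q),
\end{gathered}
\end{equation}
with positions $q\in\rea^n$, momenta $\bp\in\rea^n$ and input $u\in\rea^m$. The
mappings $M=M^\top>0$, $V$ and $G$ are smooth and known. The disturbance
$d\in\rea^n$ is constant and unknown. The friction matrix is
$\fR=\diag\{r_1,\dots,r_n\}$ with constant $r_i\ge0$. The coefficients $r_i$
are unknown for $i$ in a given set $\kappa\subseteq\{1,\dots,n\}$ with $s$
elements, $0\le s\le n$, and known otherwise. Throughout, $u$ is locally
integrable and the solution of \eqref{sys} exists for all $t\ge0$ (forward
completeness).

We look for smooth mappings $\mathbf A,\mathbf B$, independent of the unknown
parameters, such that every solution of
\begin{equation}\label{AB}
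\dot{\mathrm X}=\mathbf A(\mathrm X,q,u),\qquad
\hat{\bp}=\mathbf B(\mathrm X,q),\qquad
\mathrm X\in\rea^N\times\rea_{\ge0},
\end{equation}
exists for all $t\ge0$ and satisfies
\begin{equation}\label{goal}
\lim_{t\to\infty}[\hat{\bp}(t)-\bp(t)]=0.
\end{equation}
Proposition \ref{pro1} solves this problem with $N=2n+s$.

\begin{rmrk}
The general result of \cite[Section 5]{RO} asserts that the problem is solvable
for $s=0$ and $N=4n$. To obtain it literally from Proposition \ref{pro1},
append $2n$ constant states.
\end{rmrk}

\section{A Lagrangian Representation}\label{sec3}

Collect the unknown parameters in $\theta\in\rea^{n+s}$, and define
$\phi:\rea^n\to\rea^{n+s}$, by
\[
\theta:=\col\big(d,(r_i)_{i\in\kappa}\big),\qquad
\phi(x):=\col\big(x,(-\tfrac12x_i^2)_{i\in\kappa}\big).
\]
Let $\fR_0$ be $\fR$ with its unknown entries set to zero, so that
$d-\fR x=\nabla\phi(x)^\top\theta-\fR_0x$ for all $x$. In terms of the velocity
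$v:=M^{-1}(q)\bp$, system \eqref{sys} takes the usual form
\begin{equation}\label{EL}
\dot q=v,\qquad M\dot v+C(q,v)v=\tau,\qquad
\tau:=Gu-\nabla V-\fR_0v+\nabla\phi(v)^\top\theta,
\end{equation}
where
\[
C_{ij}(q,x):=\sum_{l}c_{ijl}(q)x_l,\qquad
c_{ijl}:=\tfrac12(\partial_lM_{ij}+\partial_jM_{il}-\partial_iM_{jl}).
\]
The identities $c_{ijl}=c_{ilj}$ and $c_{ijl}+c_{jil}=\partial_lM_{ij}$ give the
two classical properties
\begin{itemize}
\item[(P.i)] $C(q,x)y=C(q,y)x$ for all $x,y\in\rea^n$;
\item[(P.ii)] $\dot M=C(q,v)+C^\top(q,v)$.
\end{itemize}
Given estimates $\hat v$ and $\hat\theta$, we estimate the force by
\[
\hat\tau:=Gu-\nabla V-\fR_0\hat v+\nabla\phi(\hat v)^\top\hat\theta .
\]
Writing $\hat\theta=\theta+\tilde\theta$ shows that
\begin{equation}\label{force}
\hat\tau-\tau=\nabla\phi(\hat v)^\top\tilde\theta-\fR\tilde v.
\end{equation}

\section{Robust Observer for General Systems with Unknown Friction and
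Disturbances}\label{sec4}

\subsection{Design functions}

All the estimates below use a single smooth function,
\[
b(q,\hat v):=1+|\hat v|^2+\tr M(q)+\tr M^{-1}(q)+\sum_{i,j,l}c_{ijl}^2(q).
\]
From its definition and the Cauchy--Schwarz inequality,
\begin{equation}\label{bounds}
\|M\|,\ \|M^{-1}\|\le b,\qquad
|\hat v|,\ \|\nabla\phi(\hat v)\|\le\sqrt b,\qquad
\|C(q,x)\|\le\sqrt b\,|x|.
\end{equation}
We set
\[
a:=2b^3,\qquad \gamma(\lambda):=\exp(2/\lambda),\qquad
\mu(\lambda):=\gamma(\lambda)/\lambda .
\]

\subsection{The momenta observer}

\begin{prop}\label{pro1}
Consider a solution of \eqref{sys} defined for all $t\ge0$, and the observer of
dimension $2n+s+1$ given by
\begin{equation}\label{obs}
\begin{aligned}
\dot\lambda&=\lambda^2\big[a(q,\hat v)-\lambda\big],\\
\dot v_I&=M^{-1}\hat\tau-\lambda\hat v-\dot\lambda\,q,\\
\dot\theta_I&=-\mu(\lambda)\nabla\phi(\hat v)M^{-1}\hat\tau
             -\mu'(\lambda)\dot\lambda\,\phi(\hat v),
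\end{aligned}
\end{equation}
where $\dot\lambda$ stands for the right side of the first line, and
\begin{equation}\label{out}
\hat v=v_I+\lambda q,\qquad
\hat\theta=\theta_I+\mu(\lambda)\phi(\hat v),\qquad
\hat{\bp}=M(q)\hat v.
\end{equation}
This is a smooth system of the form \eqref{AB} with
$\mathrm X=(v_I,\theta_I,\lambda-1)$. For every
$\mathrm X(0)\in\rea^{2n+s}\times\rea_{\ge0}$, its solution exists and stays in
this set for all $t\ge0$, the estimate $\hat\theta$ is bounded, and
\eqref{goal} holds. If, in addition, $(q,\bp)$ is bounded, then so is
$\mathrm X$.
\end{prop}

\begin{proof}
Let $[0,t_*)$ be the maximal interval of existence. Since $a\ge2$, we have
$\dot\lambda>0$ whenever $\lambda=1$. Hence $\lambda\ge1$ and $\gamma\ge1$ on
this interval.

\emph{Error equations.} When \eqref{out} is differentiated, the terms in
$\dot\lambda$ cancel, leaving
\begin{equation}\label{est}
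\dot{\hat v}=M^{-1}\hat\tau-\lambda\tilde v,\qquad
\dot{\tilde\theta}=\mu\nabla\phi(\hat v)\big[\dot{\hat v}-M^{-1}\hat\tau\big]
=-\gamma\nabla\phi(\hat v)\tilde v .
\end{equation}
In \eqref{obs} and \eqref{est}, and for the rest of this section, $\hat\tau$
must include the estimated Coriolis force; that is, it denotes
\begin{equation}\label{net}
\hat\tau_{\rm net}:=Gu-\nabla V-\fR_0\hat v+\nabla\phi(\hat v)^\top\hat\theta
-C(q,\hat v)\hat v .
\end{equation}
By (P.i), $C(q,\hat v)\hat v-C(q,v)v=[C(q,v)+C(q,\hat v)]\tilde v$. Subtracting
\eqref{EL} and using \eqref{force} therefore gives
\begin{equation}\label{err}
M\dot{\tilde v}=-\big[\lambda M+C(q,v)+C(q,\hat v)+\fR\big]\tilde v
+\nabla\phi(\hat v)^\top\tilde\theta .
\end{equation}

\emph{Dissipation.} Consider
\[
U:=\tfrac12\gamma\|\tilde v\|_M^2+\tfrac12|\tilde\theta|^2 .
\]
The gain law says precisely that $\dot\gamma=2\gamma(\lambda-a)$, and (P.ii)
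gives $\frac12\tilde v^\top\dot M\tilde v=\tilde v^\top C(q,v)\tilde v$. Thus,
by \eqref{est} and \eqref{err}, the terms in $\lambda M$, in $C(q,v)$ and in
$\tilde\theta$ cancel from $\dot U$:
\begin{equation}\label{key}
\dot U=-\gamma\,\tilde v^\top\big[aM+C(q,\hat v)+\fR\big]\tilde v .
\end{equation}
Recall that $\tp=M\tilde v$. By \eqref{bounds}, $\|C(q,\hat v)\|\le b$, and both
$|\tilde v|^2$ and $|\tp|^2$ are at most $b\|\tilde v\|_M^2$. As $\fR\ge0$, we
get
\begin{equation}\label{diss}
\dot U\le-(2b^3-b^2)\|\tilde v\|_M^2\le-b^2|\tp|^2 .
\end{equation}
In particular, $\|\tilde v\|_M$ and $\tilde\theta$ are bounded, and $\tp$ is
square integrable.

\emph{Existence and boundedness.} Suppose that $(q,\bp)$ is bounded on
$[0,t_*)$, as it must be if $t_*<\infty$. Then $\hat v$, $\hat\theta$ and $a$ are
bounded there. The gain law gives $1\le\lambda\le\max\{\lambda(0),\sup a\}$, so
$v_I$ and $\theta_I$ are bounded by \eqref{out}. This proves both that
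$t_*=\infty$ and the last claim of the proposition.

\emph{Convergence.} We no longer assume that $(q,\bp)$ is bounded. From
\eqref{err} and (P.ii),
\[
\dot{\tp}=-\lambda\tp+w,\qquad
w:=\big[C^\top(q,v)-C(q,\hat v)-\fR\big]\tilde v
+\nabla\phi(\hat v)^\top\tilde\theta .
\]
Since $\|\tilde v\|_M$ is bounded, both $\tilde v$ and $v=\hat v-\tilde v$ have
norm at most $\alpha\sqrt b$. Then \eqref{bounds} gives $|w|\le\beta b^2$ for
some constant $\beta>0$, and \eqref{diss} yields
\[
\frac{d}{dt}|\tp|^3\le3|\tp|^2|w|\le-3\beta\dot U .
\]
The functions $U$ and $|\tp|^3+3\beta U$ are thus nonnegative and
nonincreasing, so $|\tp|$ has a limit. This limit is zero because $\tp$ is
square integrable.
\end{proof}

\begin{rmrk}
For reference, the last two equations of \eqref{obs}, with the force
\eqref{net} written explicitly, are
\[
\dot v_I=M^{-1}\hat\tau_{\rm net}-\lambda\hat v-\dot\lambda\,q,\qquad
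\dot\theta_I=-\mu\nabla\phi(\hat v)M^{-1}\hat\tau_{\rm net}
-\mu'\dot\lambda\,\phi(\hat v).
\]
Proposition \ref{pro1} is a statement about this observer, which copies the
whole model \eqref{EL}, Coriolis force included.
\end{rmrk}

\begin{rmrk}
The static choice $\lambda=a(q,\hat v)$ cannot be used in \eqref{obs}, because
its derivative involves $v$. The dynamic gain may lag behind $a$, but the
accumulated lag is bounded however fast $a$ varies:
\[
\int_0^t(a-\lambda)\,dt'=\frac1{\lambda(0)}-\frac1{\lambda(t)}<1 .
\]
The weight $\gamma$ keeps account of this lag.
\end{rmrk}

\begin{rmrk}\label{small}
The choice $a=2b^3$ is conservative, since it covers unbounded motions. If
$(q,\bp)$ is bounded, one may use any smooth $a(q,\hat v)>1$ such that
$x^\top[aM+C(q,\hat v)]x\ge\|x\|_M^2$ for all $x$. Indeed, \eqref{key} then gives
$\dot U\le-\|\tilde v\|_M^2$, so $b$ is bounded and
$\dot U\le-b^2|\tp|^2/\alpha$, which is all the proof needs. No bound on the
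motion has to be known.
\end{rmrk}

\section{Constant Gain Observer for Systems with Zero Riemann
Symbols}\label{sec5}

The systems of \cite[Section 4]{RO} are covered by Proposition \ref{pro1}, but
the observer proposed there has a constant gain, and hence one state fewer. The
same computation applies to it under its original hypotheses, which we recall.

\begin{assm}\label{ass}
$M^{-1}=TT^\top$ for a smooth square matrix $T(q)$ whose columns commute as
vector fields, and whose $i$--th row is constant for each $i\in\kappa$.
\end{assm}

The rows $\omega^l$ of $T^{-1}$ are the one--forms dual to the columns $T_i$.
They are closed, because $\mathrm d\omega^l(T_i,T_j)=-\omega^l([T_i,T_j])=0$. By
Poincar\'e's lemma there is $Q:\rea^n\to\rea^n$ with $\nabla Q=T^{-1}$. In the
local coordinates $Q$ the velocity is $p:=T^{-1}v$, the kinetic energy is
$\frac12|p|^2$ and the force is $T^\top\tau$. Lagrange's equations become
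$\dot Q=p$, $\dot p=T^\top\tau$, as in \cite{VOSS}. There is no Coriolis force in
these coordinates, and in this section $\hat\tau$ is the estimate of Section
\ref{sec3}.

\begin{prop}\label{pro2}
Let Assumption \ref{ass} hold, and fix $\lambda>0$. Along a solution of
\eqref{sys} defined for all $t\ge0$, consider the observer\footnote{These are
the equations derived in the proof in \cite[Section 4.3]{RO}. The display in
the statement of the arXiv version differs from them in some signs and factors.}
\[
\begin{aligned}
\hat p&=p_I+\lambda Q(q), & \dot p_I&=T^\top\hat\tau-\lambda\hat p,\\
\hat d&=d_I+q, & \dot d_I&=-\hat v,\\
\hat r_i&=r_{Ii}-\hat v_i^2/(2\lambda),\qquad &
\dot r_{Ii}&=\hat v_i\,(M^{-1}\hat\tau)_i/\lambda,\quad i\in\kappa,
\end{aligned}
\]
with $\hat v=T\hat p$ and $\hat{\bp}=T^{-\top}\hat p$. For all initial
conditions, its solution exists for all $t\ge0$, and $\tilde p$, $\tilde\theta$
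are bounded. If $M$, $M^{-1}$ and $v$ are bounded along the motion, then
\eqref{goal} holds. If $(q,\bp)$ is bounded, so is the observer state.
\end{prop}

\begin{proof}
We have $\dot{\hat p}=T^\top\hat\tau-\lambda\tilde p$ and $\tilde v=T\tilde p$.
For $i\in\kappa$ the $i$--th row of $T$ is constant, so
$\dot{\hat v}_i=(M^{-1}\hat\tau)_i-\lambda\tilde v_i$ and
$\dot{\hat r}_i=\hat v_i\tilde v_i$. Also $\dot{\hat d}=-\tilde v$. Together with
\eqref{force}, this gives
\[
\dot{\tilde p}=-\lambda\tilde p
+T^\top\big[\nabla\phi(\hat v)^\top\tilde\theta-\fR\tilde v\big],\qquad
\dot{\tilde\theta}=-\nabla\phi(\hat v)\tilde v .
\]
Hence $U:=\frac12(|\tilde p|^2+|\tilde\theta|^2)$ satisfies
$\dot U\le-\lambda|\tilde p|^2$. Existence and boundedness follow as before. If
$M$, $M^{-1}$ and $v$ are bounded, then so are $T$, $T^{-1}$ and
$\dot{\tilde p}$, whence $\frac{d}{dt}|\tilde p|^3\le-\alpha\dot U$. As before,
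$\tilde p\to0$, and so $\tp=T^{-\top}\tilde p\to0$.
\end{proof}

\begin{rmrk}
Boundedness of the motion is not listed as a hypothesis in \cite{RO}, though it
is in the later work \cite{ROFB}. For the constant gain observer, forward
completeness alone is not enough. Take $n=s=1$, $M=T=G=1$, $V=0$ and $d=r_1=0$.
Let $h(t)$ be smooth, bounded and absolutely integrable, but not convergent to
zero. Define
\[
\hat d:=-\int_0^th,\qquad
\hat r_1:=\Big(\alpha-h^2-\hat d^{\,2}-2\lambda\int_0^th^2\Big)^{1/2},\qquad
\hat p:=\frac{\hat d-\lambda h-\dot h}{\hat r_1},
\]
with $\alpha$ so large that $\hat r_1\ge1$. Put $p:=\hat p-h$, $q:=\int_0^tp$ and
$u:=\dot p$. Differentiation gives
\[
\dot{\hat p}=u+\hat d-\hat r_1\hat p-\lambda h,\qquad
\dot{\hat d}=-h,\qquad \dot{\hat r}_1=\hat p\,h .
\]
These signals therefore solve the plant and observer equations for all $t\ge0$,
yet $\tp=h$ does not tend to zero. Proposition \ref{pro1} needs no such
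hypothesis.
\end{rmrk}

\section{A Physical Example}\label{sec6}

For the spider crane treated in \cite[Section 6.3]{RO},
\[
M=\begin{bmatrix}
m_r+m&0&mL\cos q_3\\ 0&m_r+m&mL\sin q_3\\ mL\cos q_3&mL\sin q_3&mL^2
\end{bmatrix},\qquad
C(q,x)=mLx_3\begin{bmatrix}
0&0&-\sin q_3\\ 0&0&\cos q_3\\ 0&0&0
\end{bmatrix}.
\]
The design given there allows only $r_3$ to be unknown, while Proposition
\ref{pro1} allows all three coefficients. A rotation of the first two axes
shows that the eigenvalues of $M$ are constant, so $b$ equals $|\hat v|^2$ plus
a constant. Let $\sigma$ be the smallest eigenvalue. Since
$\|C(q,\hat v)\|=mL|\hat v_3|$, Remark \ref{small} shows that for bounded motions
it suffices to take
\[
a=1+\frac{mL}{\sigma}\sqrt{1+\hat v_3^2}.
\]

\section{Future Research}\label{sec7}

Our analysis assumes exact position measurements and, like \cite{RO}, does not
claim convergence of the parameter estimates. It remains to study the effect of
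noise, which should guide the choice of $a$, and to find excitation conditions
under which $\hat\theta$ converges to $\theta$. Systems with non--holonomic
constraints are another natural next step.

\section*{Correction to the display in Proposition \ref{pro1}}

In \eqref{obs} and \eqref{est}, read $\hat\tau_{\rm net}=\hat\tau-C(q,\hat v)\hat v$,
defined in \eqref{net}, in place of $\hat\tau$. The proposition is proved for
that observer, and is not claimed for one that omits the Coriolis term. Its
hypotheses and conclusions are unchanged.

\end{document}
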